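\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}

\renewcommand{\figurename}{Algorithm}
\newcommand{\algbox}[3]{%
\begin{figure}[htb]
\centering
\framebox{\begin{minipage}{.93\textwidth}#3\end{minipage}}
\caption{#2}\label{#1}
\end{figure}}

\begin{document}

\title{A short proof of the quantum speedup of backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanaro showed that a backtracking algorithm on $n$ variables with constant domain size, whose tree has $T$ vertices, can be replaced by a bounded-error quantum algorithm which tests only $\sqrt{T}\,\mathrm{poly}(n)$ partial solutions. We give an elementary proof of his detection and search theorems. A reweighted version of his quantum walk is run for a random number of steps, and is analysed using one invariant vector and one telescoping sum. No phase estimation, spectral analysis, transducers or recursion into subtrees are needed. Given an upper bound $T$, a solution is detected with $O(\sqrt{Tn})$ tests. Without knowledge of $T$, one is found with an expected $O(\sqrt{Tn}\log(Tn))$ tests, or $O(\sqrt{Tn})$ if there is promised to be exactly one. Each bound is at least as strong as the original.
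\end{abstract}

\section{Introduction}

A constraint satisfaction problem asks for values in $[d]=\{0,\dots,d-1\}$ for each of $n$ variables, subject to some given conditions. Grover's algorithm~\cite{grover} is quadratically faster than trying all $d^n$ assignments. Good classical algorithms, however, rarely try them all. They \emph{backtrack}: they assign one variable at a time, and abandon a partial assignment as soon as it is seen to be hopeless. Montanaro~\cite{montanaro} proved that an almost quadratic quantum speedup is available for these algorithms too. The purpose of this paper is to give a simpler proof.

We work in his model. A partial assignment is a string $x\in([d]\cup\{*\})^n$, where $*$ stands for an unassigned variable and $d\ge2$ is a constant. There are two oracles. The predicate $P(x)$ is ``true'' if $x$ is a solution, ``false'' if $x$ is recognised as having no extension to a solution, and ``indeterminate'' otherwise. The heuristic $h(x)$ names an unassigned variable of $x$. Together they determine Algorithm~\ref{alg:classical}.

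\algbox{alg:classical}{Classical backtracking}{
Visit $*^n$, where a visit to $x$ consists of the following.
\begin{enumerate}
\item If $P(x)$ is true, report $x$.
\item If $P(x)$ is indeterminate and $x$ contains a $*$, visit each of the $d$ strings obtained from $x$ by giving a value to variable $h(x)$.
\end{enumerate}}

The strings visited are distinct, and form a tree of depth at most $n$, the \emph{backtracking tree}. The reported solutions are among its leaves. As usual, we take the classical algorithm to be correct, so that it reports a solution whenever there is one.

\subsection{Results}

Throughout, $0<\delta<1$, and logarithms inside $O(\cdot)$ are taken to be at least 1. The first result is Theorem~1 of~\cite{montanaro}.

\begin{thm}\label{thm:detect}
There is a quantum algorithm which, given an upper bound $T$ on the number of vertices of the backtracking tree, decides whether a solution exists, with error probability at most $\delta$. It makes $O(\sqrt{Tn}\log(1/\delta))$ calls to $P$ and $h$, and needs $\mathrm{poly}(n)$ space and $O(1)$ auxiliary operations per call.
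\end{thm}

\begin{thm}\label{thm:find}
Suppose that the backtracking tree has $T$ vertices. There are quantum algorithms, not given $T$, for the following tasks.
\begin{enumerate}
\item[(a)] Output a solution, or ``not found'' if there is none, with $O(\sqrt{Tn}\log(Tn)\log(1/\delta))$ calls to $P$ and $h$.
\item[(b)] Given the promise that there is exactly one solution, output it with $O(\sqrt{Tn}\log(1/\delta))$ calls to $P$ and $h$.
\end{enumerate}
With probability at least $1-\delta$, each algorithm stops within the stated number of calls and answers correctly. The bounds also hold for the expected number of calls. Each algorithm needs $\mathrm{poly}(n)$ space and $O(1)$ auxiliary operations per call.
\end{thm}

Theorem~2 of~\cite{montanaro} has the bounds $O(\sqrt{T}n^{3/2}\log n\log(1/\delta))$ in case (a) and $O(\sqrt{Tn}\log^3n\log(1/\delta))$ in case (b). Both follow from Theorem~\ref{thm:find}, because $T\le2d^n$ gives $\log(Tn)=O(n)$. There, as here, $T$ is guessed by doubling, so the time at which the search stops is random. Auxiliary operations are counted at the level of registers, as in~\cite{montanaro}; see Section~\ref{sec:backtrack}.

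\subsection{Techniques}

Think of the amplitudes of the quantum walk as currents, which enter the tree at the root and can leave only at solutions. The proof consists of two observations. First, if there is a solution, the initial state is close to a steady flow, so the current entering at the root stays large for ever. Second, the total over time of the current entering minus the current leaving is a telescoping sum, and is only $O(\sqrt{Tn})$.

If there is no solution then nothing leaves, so the current at the root must average out to almost nothing. This distinguishes the two cases. If there is a solution, the two observations force a large average current out through the solutions. With suitable weights, this means that a measurement at a random time is likely to return one. We never need to know what the state of the walk actually is.

The walk, and the two vectors used to analyse it, are adapted from Belovs~\cite{belovs13} and Montanaro~\cite{montanaro}; a version with general vertex weights appears in work of Vihrovs~\cite{vihrovs}. A footnote in~\cite{montanaro} credits Belovs with the suggestion of reweighting the tree to move amplitude onto the solution. Piddock~\cite{piddock} developed such an approach by attaching an edge of adjustable resistance to each marked vertex, and the interpolated walks of~\cite{kmor,agjk} serve a similar purpose. Stopping at a random time goes back to Boyer et al.~\cite{bbht}. Replacing phase estimation by a one-qubit test is due to Szegedy~\cite{szegedy}, and was applied to walks on electric networks by Dufoulon, Magniez and Pandurangan~\cite{dmp}. Telescoping a time average is the standard device from the proof of the mean ergodic theorem.

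What we add is to keep the terms contributed by the solutions in the telescoping sum. The vector which in~\cite{belovs13,montanaro} certifies that there is \emph{no} solution then also proves that the walk finds one when there is.

\subsection{Other prior work}

Montanaro's proof of the detection theorem uses phase estimation and the effective spectral gap lemma~\cite{lmrss}. His two search bounds come from two further algorithms. One descends the tree, running the detector on subtrees. The other, for a unique solution, approximately prepares a superposition over the path to that solution, measures it and recurses. Its analysis needs a further spectral estimate, proved by solving a linear system along the tree.

Jarret and Wan~\cite{jw} extended the second algorithm to many solutions, and Piddock~\cite{piddock} gave a search algorithm for general graphs. Both apply phase estimation to prepare an electric flow state, and amplitude estimation to tune the weights. Their bounds involve effective resistance in place of depth, and can be better than ours. Apers, Gily\'en and Jeffery~\cite{agj} obtained a general search algorithm by quantum fast-forwarding. They also deduced that measuring an interpolated walk at a random time succeeds with inverse logarithmic probability~\cite[Theorem~28]{agj}. That algorithm resembles ours, but its analysis is quite different.

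The simplest earlier arguments that we know use the \emph{transducers} of Belovs, Jeffery and Yolcu~\cite{bjy}, which already avoid spectral analysis. One exhibits a catalyst vector for each case, and then applies a general theorem which turns a transducer into an algorithm with a clock register in superposition. In this way Belovs~\cite{belovs24} finds a unique marked vertex with no logarithmic overhead, given bounds on total weight and resistance. We therefore do not claim the bound in Theorem~\ref{thm:find}(b) as new. Apers, Roland and Zhang~\cite{arz} have since given transducers for electric flow states.

Montanaro's theorems can thus be assembled from the transducer implementation theorem, the detector of~\cite{bjy}, the modified walk of~\cite{belovs24} and the descent through subtrees. Here one lemma about one walk takes the place of all four. The saving is modest for detection alone, and is greatest for search.

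\subsection{Organisation}

Section~\ref{sec:walk} proves the main lemma and derives from it algorithms to detect and to find marked vertices in a tree. Section~\ref{sec:backtrack} implements the walk using $P$ and $h$, which completes the proofs of both theorems. Section~\ref{sec:end} comments on the limits of the argument.

\subsection{Preliminaries}

Only two standard facts are needed.

\begin{fact}[Hadamard test]\label{fact:hadamard}
Let $U$ be unitary and $\ket{v}$ a unit vector. Prepare $\frac{1}{\sqrt2}(\ket0+\ket1)\ket{v}$, apply $U$ controlled on the first qubit, apply a Hadamard gate to that qubit, and accept if measuring it gives 0. The acceptance probability is $\frac14\|\ket{v}+U\ket{v}\|^2=\frac12(1+\mathrm{Re}\,\langle v|U|v\rangle)$.
\end{fact}

\begin{fact}[Hoeffding's inequality~\cite{hoeffding}]\label{fact:hoeffding}
If $X$ is the average of $m$ independent $\{0,1\}$-valued random variables and $\epsilon>0$, then each of the events $X\ge\E X+\epsilon$ and $X\le\E X-\epsilon$ has probability at most $e^{-2m\epsilon^2}$.
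\end{fact}

We assume from now on that $\delta\le1/2$, as this case implies the rest.

\section{A weighted quantum walk on trees}\label{sec:walk}

Fix a tree with root $r$, at most $T$ vertices and depth at most $n$, where $n\ge1$. Some set $M$ of its leaves is \emph{marked}, with $r\notin M$, and we put $k=|M|$. Let $\ell(x)$ denote the depth of $x$, and write $x\to y$ if $y$ is a child of $x$.

The walk has a parameter $K\ge1$, to be thought of as a guess for $k$. Give the vertices weights
\[
w_x=\begin{cases}1&\text{if }x=r,\\ 3/\sqrt{K}&\text{if }x\in M,\\ 3\sqrt{n}&\text{otherwise.}\end{cases}
\]
In the space with one orthonormal basis vector for each vertex, define for every unmarked $x$
\[
\ket{s_x}=w_x\ket{x}-\sum_{y:\,x\to y}w_y\ket{y}.
\]
For an integer $t\ge0$, let $V_t$ be the set of unmarked vertices $x$ with $\ell(x)\equiv t\pmod2$. The vectors $\ket{s_x}$ with $x\in V_t$ have disjoint supports. Hence
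\[
R_t=I-2\sum_{x\in V_t}\frac{\proj{s_x}}{\ip{s_x}{s_x}}
\]
is a reflection, which negates these vectors and fixes everything orthogonal to them. The walk starts at the root and alternates between the two reflections:
\[
\ket{\psi_0}=\ket{r},\qquad\ket{\psi_{t+1}}=R_t\ket{\psi_t}.
\]
All its amplitudes are real. We call one application of $R_t$, possibly controlled, a \emph{step}.

Given an integer $L\ge1$, pick $t$ uniformly from $\{1,\dots,L\}$ and set
\[
a=\E_t\,\ip{r}{\psi_t},\qquad p=\E_t\sum_{x\in M}\ip{x}{\psi_t}^2.
\]
So $a$ is the average amplitude at the root, and $p$ is the probability of seeing a marked vertex when the walk is measured at the random time $t$. Everything else follows from the next lemma.

\begin{lem}\label{lem:main}
\begin{enumerate}
\item[(i)] If $k\ge K$, then $a\ge1/2$.
\item[(ii)] If $L\ge12\sqrt{Tn}$, then $a\le1/4+3\sqrt{kp/K}$.
\end{enumerate}
\end{lem}

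\begin{proof}
(i) Let $f(x)$ be the fraction of the marked vertices which lie in the subtree rooted at $x$, and put
\[
\ket{\phi}=\sum_x\frac{f(x)}{w_x}\ket{x}.
\]
For unmarked $x$ we have $\ip{s_x}{\phi}=f(x)-\sum_{y:\,x\to y}f(y)=0$, so both reflections fix $\ket{\phi}$. Now $f(r)=1$, the values of $f$ on any one level sum to at most 1, and $f=1/k$ on $M$. Therefore, for every $t$,
\[
\|\ket{\psi_t}-\ket{\phi}\|^2=\|\ket{r}-\ket{\phi}\|^2=\sum_{x\ne r}\frac{f(x)^2}{w_x^2}\le n\cdot\frac{1}{9n}+k\cdot\frac{K}{9k^2}\le\frac29<\frac14.
\]
Since $\ip{r}{\phi}=1$, it follows that $\ip{r}{\psi_t}\ge1/2$.

(ii) Put $\ket{\eta_t}=\sum_{x\in V_t}\ket{s_x}$ and $q_t=\ip{\eta_t}{\psi_t}$. Then $q_0=1$. Every entry of $\ket{\eta_t}$ has absolute value at most $3\sqrt{n}$, so $q_t\le3\sqrt{Tn}$. Also $\ip{\eta_{t-1}}{\psi_t}=-q_{t-1}$, because $R_{t-1}$ is symmetric and negates $\ket{\eta_{t-1}}$.

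In the sum of all the vectors $\ket{s_x}$, each vertex $y\ne r$ receives $-w_y$ from its parent, and each unmarked vertex $y$ receives $+w_y$ from itself. Thus
\[
\ket{\eta_t}+\ket{\eta_{t-1}}=\ket{r}-\frac{3}{\sqrt{K}}\sum_{x\in M}\ket{x},
\]
and taking the inner product with $\ket{\psi_t}$ gives
\[
q_t-q_{t-1}=\ip{r}{\psi_t}-\frac{3}{\sqrt{K}}\sum_{x\in M}\ip{x}{\psi_t}.
\]
Average over $t\in\{1,\dots,L\}$. The left-hand side telescopes, so by the Cauchy--Schwarz inequality
\[
a=\frac{q_L-q_0}{L}+\frac{3}{\sqrt{K}}\,\E_t\sum_{x\in M}\ip{x}{\psi_t}\le\frac{3\sqrt{Tn}}{L}+\frac{3}{\sqrt{K}}\sqrt{kp}\le\frac14+3\sqrt{kp/K}.\qedhere
\]
\end{proof}

To detect a marked vertex it is enough to estimate $a$, as in Algorithm~\ref{alg:detect}.

\algbox{alg:detect}{Deciding whether there is a marked vertex}{
{\bf Input:} A length $L$ and an error probability $\epsilon\le1/2$. The walk has parameter $K=1$.
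\begin{enumerate}
\item Repeat $\lceil128\ln(1/\epsilon)\rceil$ times: pick $t\in\{1,\dots,L\}$ uniformly, and run the Hadamard test for $R_{t-1}\cdots R_0$ on $\ket{r}$.
\item Answer ``yes'' if at least a fraction $11/16$ of the tests accept, and ``no'' otherwise.
\end{enumerate}}

\begin{lem}\label{lem:detect}
Algorithm~\ref{alg:detect} takes $O(L\log(1/\epsilon))$ steps. If $k\ge1$, it answers ``yes'' with probability at least $1-\epsilon$, whatever the value of $L$. If $k=0$ and $L\ge12\sqrt{Tn}$, it answers ``no'' with probability at least $1-\epsilon$.
\end{lem}

\begin{proof}
Each test takes at most $L$ steps, and accepts with probability $(1+a)/2$ by Fact~\ref{fact:hadamard}. By Lemma~\ref{lem:main}, this is at least $3/4$ in the first case and at most $5/8$ in the second. Both numbers are $1/16$ away from the threshold, so Fact~\ref{fact:hoeffding} applies.
\end{proof}

\subsection{Finding a marked vertex}

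Combining the two parts of Lemma~\ref{lem:main} shows that
\begin{equation}\label{eq:hit}
p\ge\frac{1}{288}\qquad\text{whenever }K\le k\le2K\text{ and }L\ge12\sqrt{Tn},
\end{equation}
since then $1/2\le1/4+3\sqrt{2p}$. We know neither $k$ nor $T$, so Algorithm~\ref{alg:find} tries powers of 2 for both $K$ and $L$. The detector is used only to decide when to give up.

\algbox{alg:find}{Finding a marked vertex in a tree of unknown size}{
For $i=1,2,\dots$, carry out the following stage with $L=2^i$.
\begin{enumerate}
\item For each $K=1,2,4,\dots,L^2$, repeat $\lceil288\ln(2/\delta)\rceil$ times: pick $t\in\{1,\dots,L\}$ uniformly, and prepare and measure $\ket{\psi_t}$. If the outcome is marked, output it and stop.
\item Run Algorithm~\ref{alg:detect} with length $L$ and $\epsilon=\delta/2^{i+1}$. If it answers ``no'', output ``not found'' and stop.
\end{enumerate}}

\begin{lem}\label{lem:find}
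With probability at least $1-\delta$, Algorithm~\ref{alg:find} stops with a correct answer within $O(\sqrt{Tn}\log(Tn)\log(1/\delta))$ steps. The expected number of steps is of at most the same order.
\end{lem}

\begin{proof}
Let $j$ be the least integer with $2^j\ge12\sqrt{Tn}$. Any stage $i\ge j$, once reached, is the last with probability at least $1-\delta/2$. For $k=0$ this follows from Lemma~\ref{lem:detect}. For $k\ge1$ it follows from~\eqref{eq:hit}, because $k\le T\le L^2$ and so one of the values tried has $K\le k\le2K$.

The only possible wrong answer is ``not found'' when $k\ge1$. By Lemma~\ref{lem:detect}, its total probability is at most $\sum_{i\ge1}\delta/2^{i+1}=\delta/2$. So with probability at least $1-\delta$ the algorithm answers correctly by the end of stage $j$.

Stage $i$ takes $O(i2^i\log(1/\delta))$ steps, so the first $j$ stages take $O(j2^j\log(1/\delta))$, as required. Stage $j+u$ is reached with probability at most $4^{-u}$, so the later stages contribute at most the same order in expectation.
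\end{proof}

\subsection{A unique marked vertex}\label{sec:unique}

If we are promised that $k=1$, we run Algorithm~\ref{alg:find} with $K=1$ only, and omit the call to the detector. No wrong answer is now possible, and by~\eqref{eq:hit} each stage $i\ge j$ that is reached still succeeds with probability at least $1-\delta/2$. Stage $i$ takes $O(2^i\log(1/\delta))$ steps. Lemma~\ref{lem:find} therefore holds with the bound $O(\sqrt{Tn}\log(1/\delta))$.

\section{From the walk to backtracking}\label{sec:backtrack}

We now apply these algorithms to the backtracking tree, marking the vertices at which $P$ is true. These are leaves, and one initial call to $P$ disposes of the case of a marked root. It remains to implement a step, which we do essentially as in~\cite[Section~3]{montanaro}.

A vertex is stored as its depth $\ell$ and the list $(i_1,v_1),\dots,(i_\ell,v_\ell)$ of variables and values chosen on the way to it, padded to length $n$ with pairs $(0,*)$. We follow the conventions of~\cite{montanaro}: the oracles accept such lists, and basic operations on registers, including on the pair addressed by $\ell$, have unit cost. So do rotations of a register of constant dimension. (With a fixed finite gate set, approximating the rotations costs a polylogarithmic factor in gates, both there and here.)

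Take an ancilla $c$ with values in $[d]\cup\{*\}$, initially $*$. Algorithm~\ref{alg:step} then applies $R_t$. Subtractions are modulo $n+1$, so its first two lines permute basis states.

\algbox{alg:step}{One step $R_t$ of the walk}{
\begin{enumerate}
\item If $\ell\ge1$ and $\ell\not\equiv t\pmod2$, evaluate $h$ on the first $\ell-1$ pairs, subtract the result from $i_\ell$, and exchange $v_\ell$ with $c$.
\item If $c\ne*$, decrease $\ell$ by 1. Call the vertex now stored $x$.
\item Compute $P(x)$ into scratch space. If $x$ is not a leaf, also compute $h(x)$ and the values of $P$ on the children $y_0,\dots,y_{d-1}$ of $x$.
\item If $x\in V_t$, apply to $c$ the reflection which negates $w_x\ket{*}-\sum_vw_{y_v}\ket{v}$ and fixes its orthogonal complement. The sum is empty if $x$ is a leaf.
\item Undo lines 3, 2 and 1.
\end{enumerate}}

To check this, let $x$ be a vertex with $\ell(x)\equiv t\pmod2$. Lines 1 and 2 fix $\ket{x}\ket{*}$, and send $\ket{y_v}\ket{*}$ to $\ket{x}\ket{v}$ for each child $y_v$. On the span of $x$ and its children, the whole procedure is therefore the reflection negating $\ket{s_x}$ if $x$ is unmarked, and the identity if $x$ is marked. These spans account for every vertex except the root when $t$ is odd, and in that case the root is left alone. This is exactly $R_t$. For a controlled step, we control line 4.

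The reflection in line 4 is one of $O(1)$ possibilities, selected by whether $\ell$ is $0$ or $n$ and by the $d+1$ values of $P$. Hence a step uses $O(1)$ oracle calls and $O(1)$ auxiliary operations. Checking a measured vertex takes one further call.

Finally, consider space. The quantum registers occupy $O(n\log n)$ qubits. As the tree has at most $2d^n$ vertices, we may assume $T\le2d^n$. We may also cut off both searches, with output ``not found'', after the first stage with $L\ge12\sqrt{2d^nn}$. This is no earlier than stage $j$, so the guarantees are unaffected. If $\log(1/\delta)>2d^n$, Algorithm~\ref{alg:classical} itself meets all the bounds; otherwise every counter has $O(n)$ bits.

Theorem~\ref{thm:detect} now follows from Lemma~\ref{lem:detect}, with $\epsilon=\delta$ and $L$ the least power of 2 that is at least $12\sqrt{Tn}$. Theorem~\ref{thm:find}(a) follows from Lemma~\ref{lem:find}, and Theorem~\ref{thm:find}(b) from Section~\ref{sec:unique}.\qed

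\section{Can the argument give more?}\label{sec:end}

Given an upper bound $T$, and an estimate of a nonzero number of solutions to within a factor of 2, inequality~\eqref{eq:hit} finds a solution with bounded error in $O(\sqrt{Tn})$ steps. Without the estimate we pay a logarithmic factor for trying the values of $K$ in turn. We do not know an equally short argument which avoids this cost altogether.

We have also not recovered the later refinements of Montanaro's theorems, in which depth is replaced by effective resistance~\cite{jw,piddock}, or $T$ by the number of vertices that the classical algorithm visits before its first solution~\cite{ak}. It would be interesting to know whether the second of these has a proof by time averaging alone.

\end{document}
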